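# Error Feedback for Clipping with Sub-Sampling: Square-Root Privacy Amplification Is Tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clipping with Error Feedback lets private Federated Learning handle arbitrarily heterogeneous clients, but its client-side memory has been thought to rule out privacy amplification by sub-sampling. We determine how much amplification Clip21-SGD2M (Islamov et al., 2025) has, for all values of its momentum parameters $\beta,\hat\beta$ and with no assumption on the losses. Let each record be sampled with probability $q$ in each of $T$ rounds. Clipped SGD is then about as private as $q^2T$ rounds without sampling. With client momentum ($\beta<1$), we show that the corresponding number is asymptotically $T$, so nothing is gained. For $\beta=1$ it is $\Theta(\min\{qT,\,q^2T(1+\hat\beta T)\})$, and we find the leading constant in the main regimes. In particular, for fixed $q$ and fixed $\hat\beta\le1/2$, the necessary and sufficient noise is asymptotically *exactly* $\sqrt q$ times the noise needed without sampling. Finally, we give a method without client memory that keeps the full factor $q$ and converges without bounded gradients or bounded heterogeneity, which Islamov et al. left open.

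## 1 Introduction

Federated Learning (McMahan et al., 2017) trains one model on data that stay with $n$ clients. When the server is not trusted, each client obtains Differential Privacy (DP) by clipping its messages and adding Gaussian noise. Sampling helps: if a record enters each mini-batch with probability $q$, then Clip-SGD needs only about $q$ times as much noise (Abadi et al., 2016). However, Clip-SGD can stall when the clients differ (Chen et al., 2020).

Error Feedback removes this failure. Each client keeps a *shift* that tracks its own gradient, and clips only the difference from that shift (Richtárik et al., 2021; Khirirat et al., 2023). Islamov et al. (2025) add two momentum terms to obtain Clip21-SGD2M. In the notation of Section 1.1, they bound its squared gradient norm under local DP by

$$
\widetilde{\mathcal O}\Big(\sqrt{L\Delta}\,\big(\rho+\rho^{2/3}\big)\big(\sqrt{L\Delta}+B+\sigma\big)\Big),\qquad \rho:=\frac{\sqrt d}{\sqrt n\,\varepsilon}. \tag{1}
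$$

The sampling rate does not appear in (1). The authors call this a key limitation and attribute it to the two vectors that a client stores. They leave open whether amplification can coexist with convergence under their assumptions. We therefore ask:

> *How much amplification by sub-sampling survives Error Feedback, and can any method keep all of it under arbitrary heterogeneity?*

**Our contributions.** We answer both parts.

- We prove that client momentum destroys all amplification, whereas the shift alone does not. The shift can, however, store the influence of a record and release it in a burst. This limits the noise reduction to $\sqrt q$ once $\hat\beta qT\gtrsim1$ (Theorems 1 and 2).

- We show that changing $k$ inputs of clipped Error Feedback, by arbitrary amounts, changes its whole message sequence by at most $\sqrt{8k}$ clipping radii. This gives square-root amplification at every horizon, in every dimension and for unbounded gradients (Theorem 3).

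- We match the lower bound for every $\hat\beta$ and obtain sharp constants, including the crossover to the square-root regime (Theorem 4 and Corollary 1).

- We give a method that replaces $\rho+\rho^{2/3}$ in (1) by $q\rho$ under the same assumptions (Theorem 5).

### 1.1 Problem Formulation and Assumptions

The goal is to find an approximate stationary point of $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$. Client $i$ holds $m$ records. Each record is a differentiable loss, and $f_i$ is their average. We write $\nabla f_i(x,S)$ for the average gradient over $S\subseteq[m]$.

In every round, each client secretly draws a uniform subset of size $b$, independently of everything else. We put $q:=b/m$. The map $\operatorname{clip}_\tau$ is the projection onto the Euclidean ball of radius $\tau$. Privacy concerns one client at a time, so we often drop the index $i$.

> **Algorithm 1** (one client of Clip21-SGD2M; Islamov et al., 2025)
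>
> Parameters: $\beta,\hat\beta\in(0,1]$ and $\tau,\sigma_\omega>0$. Set $v^0=g^0=0$. For $t=1,\dots,T$:
>
> 1. Receive $x^t$, draw $S^t$, and set $u^t=\nabla f_i(x^t,S^t)$.
> 2. Set $v^t=(1-\beta)v^{t-1}+\beta u^t$.
> 3. Set $c^t=\operatorname{clip}_\tau(v^t-g^{t-1})$ and $g^t=g^{t-1}+\hat\beta c^t$.
> 4. Send $y^t=c^t+\omega^t$, where $\omega^t\sim\mathcal N(0,\sigma_\omega^2I)$.

The choice $\beta=\hat\beta=1$ is noisy Clip21-SGD. The limiting choice $\beta=1$, $\hat\beta=0$ is Clip-SGD.

**Definition 1 (Record-level local DP).** Datasets are *adjacent* if they differ in one record. A *server* chooses $x^t$ from $y^1,\dots,y^{t-1}$ and its own randomness, which includes that of the other clients. The client is $(\varepsilon,\delta)$-DP if, for every server and all adjacent datasets, the laws $P,P'$ of $(y^1,\dots,y^T)$ satisfy $P(A)\le e^\varepsilon P'(A)+\delta$ for all events $A$.

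Privacy is monotone in $\sigma_\omega$, since a server can add further noise itself. Let $\Phi$ be the standard normal distribution function. One Gaussian release whose sensitivity is $\mu$ times its noise level has optimal $\delta$ equal to (Balle and Wang, 2018)

$$
\delta_\mu(\varepsilon):=\Phi\Big(\frac\mu2-\frac\varepsilon\mu\Big)-e^\varepsilon\,\Phi\Big(-\frac\mu2-\frac\varepsilon\mu\Big).
$$

This function of $\mu$ is continuous and increases strictly from $0$ to $1$.

**Definition 2 (Effective number of rounds).** Fix $\varepsilon>0$ and $\delta\in(0,1)$, and let $\mu_0$ solve $\delta_{\mu_0}(\varepsilon)=\delta$. Let $\sigma^\star$ be the infimum of the noise levels at which the client is $(\varepsilon,\delta)$-DP. Define

$$
T_{\rm eff}:=\big(\mu_0\,\sigma^\star/(2\tau)\big)^2 .
$$

Thus $T_{\rm eff}$ is the number of plain Gaussian releases of sensitivity $2\tau$ that would require the same noise. Composition gives $T_{\rm eff}\le T$ (Lemma 3). In asymptotic statements, $(\varepsilon,\delta)$ is fixed and all other parameters, including $d$, may vary along a sequence.

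The following two assumptions are those of Islamov et al. We use them only for convergence.

**Assumption 1.** Each $f_i$ is $L$-smooth, and $f(x^0)-\inf f\le\Delta$. We write $B:=\max_i\|\nabla f_i(x^0)\|$.

**Assumption 2.** For all $i$ and $x$, $\ \mathbb E\exp\big(\|\nabla f_i(x,S)-\nabla f_i(x)\|^2/\sigma^2\big)\le e$.

### 1.2 Related Work

**Table 1.** Effective number of rounds for arbitrary losses. The required noise is proportional to $\sqrt{T_{\rm eff}}$.

| Client | Earlier bound | This paper |
|---|---|---|
| Clip-SGD | order $q^2T$ | – |
| Algorithm 1, $\beta<1$ | $\le T$ | $\sim T$ |
| Algorithm 1, $\beta=1$ | $\le T$ | $\Theta(\min\{qT,\ q^2T(1+\hat\beta T)\})$ |
| Clip21-SGD, $q\to0$ | $\le T$ | $\sim qT$ |
| Variants in Proposition 1 | $\le T$ | $\le(2+o(1))\,qT$ |
| Algorithm 2 | – | $\widetilde{\mathcal O}(q^2T)$ |

**Differential Privacy.** Amplification is well understood when a message depends on the data only through a fresh sample (Abadi et al., 2016; Balle et al., 2018; Dong et al., 2022). Choquette-Choo et al. (2024) treat linear memory by bounding the posterior probability of earlier samples. Our proof of Theorem 4 also uses this posterior, in order to couple two nonlinear hidden states. Feldman et al. (2018) exploit non-expansive updates when the state is noisy and intermediate outputs are hidden. Here the state is noiseless and every message is public. Lemma 3 is a form of fully adaptive Gaussian composition (Smith and Thakurta, 2022).

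**Error Feedback.** The closest works are Islamov et al. (2025) and the $\alpha$-NormEC method of Shulgin et al. (2025). Both calibrate the noise to all $T$ rounds. An appendix of the former obtains amplification by clipping and perturbing raw gradients before the momentum step, and leaves the convergence of that variant open. DiceSGD (Zhang et al., 2024) uses a hidden error buffer with a different recursion, which we do not analyze. We know of no earlier amplification theorem or privacy lower bound for Algorithm 1.

**Gradient Differences.** Privatizing gradient differences is an established idea (Arora et al., 2023; Murata and Suzuki, 2023), built on SPIDER (Fang et al., 2018). Those privacy analyses assume Lipschitz and smooth per-record losses. Algorithm 2 is a two-level version of this idea that needs only Assumptions 1 and 2.

## 2 Limits of Amplification for Clip21-SGD2M and Clip21-SGD

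Momentum never forgets a large gradient completely. One sampled record can therefore control nearly all later messages.

**Theorem 1.** Let $\beta<1$ and $qT\to\infty$. Then $T_{\rm eff}\sim T$. The lower bound is attained by linear losses. If $\beta\le\min\{q,1/2\}$, mini-batch gradients of norm at most $\tau T^3/\beta$ suffice.

Linear losses have constant gradients, so such a lower bound holds against every server, including the honest one.

When $\beta=1$, a sampled record can move the shift only slightly. These small moves nevertheless add up.

**Example 1 (The time at which clipping turns off leaks).** Let $d=b=\beta=\hat\beta=\tau=1$ and $q\le1/4$, with $T$ even and $qT$ large. If all records have slope $T/2$, then $c^t=1$ for $T/2$ rounds and $c^t=0$ afterwards.

Now give one record slope $-T$. Whenever it is sampled, the shift steps down instead of up. After $T/2$ rounds the shift is about $qT$ short of its target, so the next $qT/2$ messages average about $1-2q$ instead of $0$. Their sum has signal of order $qT$ and noise of order $\sigma_\omega\sqrt{qT}$. Privacy thus requires $\sigma_\omega\gtrsim\sqrt{qT}$, rather than $q\sqrt T$.

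For general $\hat\beta$, the cost of releasing $k$ stored samples is described by

$$
W(k):=\int_0^k\min\{\hat\beta s,1\}\,ds=\begin{cases}\hat\beta k^2/2, & \hat\beta k\le1,\\[2pt] k-\dfrac1{2\hat\beta}, & \hat\beta k\ge1.\end{cases} \tag{2}
$$

**Theorem 2.** Let $\beta=1$ and $q^2T+W(qT)\to\infty$.

1. We have $T_{\rm eff}\ge(1-o(1))\max\{q^2T,\ W(qT)/96\}$, already for linear losses.
2. If $q\to0$ and $\hat\beta T\to\infty$, then $T_{\rm eff}\ge(1-o(1))\,W(qT)$.
3. If $\hat\beta qT\to\infty$, then $T_{\rm eff}\ge(1-o(1))\,qT$.

Parts 2 and 3 use one-dimensional quadratic losses and a server that queries two points fixed in advance. In all three parts, the mini-batch gradients that occur have norm at most $\tau(1+\hat\beta T)$. The proofs are in Appendix C.

Since $\|g^T\|\le\hat\beta\tau T$, learning a local gradient of norm $B$ requires $\hat\beta T\ge B/\tau$. Part 1 then gives

$$T_{\rm eff}\gtrsim q^2T\min\{B/\tau,\ 1/q\}.$$

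A shift that can absorb more heterogeneity therefore leaves less amplification.

## 3 Matching Privacy Guarantees and a Method with Full Amplification

### 3.1 Analysis with Public Mini-Batches

Consider two copies of Algorithm 1 whose shifts differ by $h$. Suppose that they receive the same input $v^t$, and that their clipped messages differ by $e$. Lemma 1 shows that

$$
\|h+\hat\beta e\|\le\|h\|-\frac{\hat\beta}{2\tau}\|e\|^2 .
$$

Revealing a difference thus uses up the distance between the shifts. Each use of the differing record adds at most $2\hat\beta\tau$ to this distance. The inequality involves the distance rather than its square, so $k$ uses cost $\mathcal O(k)$ in squared sensitivity.

**Theorem 3.** If $\beta=1$, let $\Lambda:=1$ and allow arbitrary losses. If $\beta<1$, suppose that replacing a record changes any mini-batch gradient by at most $2G$, and let

$$
\Lambda:=\sum_{j\ge0}\min\{1,\ \beta(1-\beta)^jG/\tau\}\le1+\frac{1+\log\max\{1,G/\tau\}}{\beta}.
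$$

For every $k\ge1$ and $\varepsilon>0$, Algorithm 1 is $(\varepsilon,\delta)$-DP with

$$
\delta=\delta_\mu(\varepsilon)+\Pr\big(\mathrm{Bin}(T,q)>k\big),\qquad \mu=\frac{\tau\sqrt{8k\Lambda}}{\sigma_\omega}.
$$

This holds even if the sampled indices are public. For any data-independent schedule that uses each record at most $k$ times, the binomial term can be dropped.

For $\beta=1$ and $\varepsilon\le1$, it therefore suffices to take

$$\sigma_\omega=\mathcal O\Big(\frac\tau\varepsilon\sqrt{\big(qT+\log\tfrac2\delta\big)\log\tfrac2\delta}\Big).$$

As an example, consider shuffled epochs with $50$ batches each. The noise is then five times smaller than exact composition over all rounds requires.

**Proposition 1.** Theorem 3 holds with $\Lambda=1$ and arbitrary losses for both of the following clients.

1. Algorithm 1 with any $\beta\in(0,1]$ and with step 2 replaced by $v^t=v^{t-1}+\operatorname{clip}_{\hat\beta\tau}\big(\beta(u^t-v^{t-1})\big)$.
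2. The $\alpha$-NormEC client with $\hat\beta\le\alpha_0$. This is Algorithm 1 with $\beta=\tau=1$ and with clipping replaced by $z\mapsto z/(\alpha_0+\|z\|)$.

The first variant uses the centered clipping of Karimireddy et al. (2021). It coincides with Clip21-SGD2M on every run in which $\beta\|u^t-v^{t-1}\|\le\hat\beta\tau$ for all $t$. A one-line change thus removes the obstruction of Theorem 1.

### 3.2 Analysis with Secret Mini-Batches

Theorem 3 charges a sample twice: once when its influence is stored, and once when it is released. Secret sampling amplifies the first charge but, by Theorem 2, not the second.

**Theorem 4.** Let $\beta=1$ and $q^2T+W(qT)\to\infty$. Then

$$
T_{\rm eff}\le(1+o(1))\Big(q\sqrt T+\sqrt{W(qT)}\Big)^2 .
$$

If $\hat\beta\le1/2$, then also $T_{\rm eff}\le(1+o(1))\,qT$.

*Proof sketch.* We generate each noisy message first. Only afterwards do we decide, from the posterior, whether the differing record was sampled. The random numbers used for these decisions can be published without losing the averaging in the current round. Given them, both shifts are functions of the transcript, and Lemma 1 controls the difference of the *mean* messages. Appendix E gives the proof.

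Combining Theorems 2 and 4 with (2) gives our main result.

**Corollary 1.** Let $\beta=1$ and $q^2T+W(qT)\to\infty$. Then, with absolute constants,

$$
T_{\rm eff}=\Theta\big(\min\{qT,\ q^2T(1+\hat\beta T)\}\big).
$$

Moreover,

$$
T_{\rm eff}\sim\begin{cases}q^2T, & \text{if }\hat\beta T\to0,\\ W(qT), & \text{if }\hat\beta T\to\infty\text{ and }q\to0,\\ qT, & \text{if }\hat\beta qT\to\infty\text{ and either }q\to0\text{ or }\hat\beta\le1/2.\end{cases}
$$

In the last regime, $T$ sub-sampled rounds need asymptotically the same noise as $qT$ rounds without sampling. No sharper privacy accountant can reduce it further.

### 3.3 Full Amplification without Client Memory

The loss of amplification comes from private state, and heterogeneity can be handled without such state. In the next method, a client subtracts its gradient at a public anchor point, computed on the current mini-batch.

> **Algorithm 2** (Clip-Anchor)
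>
> Parameters: $M,R\in\mathbb N$, $\gamma,\tau>0$ and $\sigma_\omega\ge0$. For $k\ge1$, let $p(k):=M\lfloor(k-1)/M\rfloor$. For $k=0$, all terms involving $p(k)$ are zero. Let $R_k:=MR$ if $M$ divides $k$, and $R_k:=R$ otherwise. For $k=0,\dots,M^2-1$:
>
> 1. In each of $R_k$ rounds, every client draws a fresh $S$ and a fresh $\omega\sim\mathcal N(0,\sigma_\omega^2I)$. It sends $\operatorname{clip}_\tau\big(\nabla f_i(x^k,S)-\nabla f_i(x^{p(k)},S)\big)+\omega$.
> 2. The server sets $\hat g^k$ to $\hat g^{p(k)}$ plus the average of these $nR_k$ messages.
> 3. It sets $x^{k+1}=x^k-\gamma\hat g^k/\|\hat g^k\|$, with $0/0:=0$.
>
> Return the iterate $\hat x=x^k$ with the smallest $\|\hat g^k\|$.

**Theorem 5.** Let Assumptions 1 and 2 hold, and let $T\ge2$ and $\alpha\in(0,1)$. There are $M,R,\gamma$ and $\tau=\widetilde{\mathcal O}(\sqrt{L\Delta}+B+\sigma)$ such that Algorithm 2 uses at most $T$ rounds and, with probability at least $1-\alpha$,

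$$
\|\nabla f(\hat x)\|^2\le\widetilde{\mathcal O}\bigg(\frac{L\Delta}T+\frac{\sqrt{L\Delta}\,(\sigma+\sqrt d\,\sigma_\omega)}{\sqrt{nT}}\bigg).
$$

If $\varepsilon,\delta\in(0,1)$ and $T\ge q^{-2}$, then some $\sigma_\omega=\widetilde{\mathcal O}(q\tau\sqrt T/\varepsilon)$ makes every client $(\varepsilon,\delta)$-DP on all datasets. The bound becomes

$$
\widetilde{\mathcal O}\bigg(\frac{L\Delta}T+\frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}+q\rho\,\sqrt{L\Delta}\,\big(\sqrt{L\Delta}+B+\sigma\big)\bigg).
$$

Here $\widetilde{\mathcal O}$ hides only constants and polylogarithmic factors in $n,T,1/\alpha,1/\delta$.

For $b=1$, the privacy term is $m$ times smaller than the first term of (1), and the $\rho^{2/3}$ term is absent. Our bound concerns the returned point, whereas (1) concerns the average over iterates. Any other threshold $\tau$ can be used by rescaling the difference before clipping and undoing the scaling on the server.

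## 4 Conclusion and Future Work

The two memories of Clip21-SGD2M affect privacy differently. Client momentum removes all amplification in the worst case. The Error Feedback shift keeps a noise reduction between $q$ and $\sqrt q$, determined by $\hat\beta T$. Full amplification under arbitrary heterogeneity is possible without either memory.

Three questions remain:

- (i) the leading constant in the cases outside the three regimes of Corollary 1;
- (ii) whether the factor $\Lambda$ in Theorem 3 is tight for bounded gradients;
- (iii) finite-horizon versions of the sharp constants, which we prove only asymptotically.

## A Notation

We write $\eta:=\hat\beta$. Primes mark quantities computed from the second of two adjacent datasets $D,D'$. A round is a *hit* if its mini-batch contains the differing record, and $\xi_t$ is the indicator of this event. "With high probability" means with probability tending to one, and $o_P$ refers to convergence in probability.

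The function $W$ is convex and increasing, with derivative $\dot W(k)=\min\{\eta k,1\}$. From (2),

$$
\tfrac12\min\{k,\eta k^2\}\le W(k)\le\min\{k,\eta k^2\},\qquad W(\lambda k)\le\lambda^2W(k)\quad(\lambda\ge1). \tag{3}
$$

In particular, $q^2T+W(qT)\to\infty$ implies $qT\to\infty$.

## B Useful Lemmas

**Lemma 1.** Let $u,g,g'\in\mathbb R^d$, $h:=g-g'$ and $e:=\operatorname{clip}_\tau(u-g)-\operatorname{clip}_\tau(u-g')$. For every $\lambda\in[0,1]$,

$$
\|h+\lambda e\|\le\|h\|-\frac{\lambda}{2\tau}\|e\|^2, \tag{4}
$$

$$
\|h+\lambda e\|^2\le\|h\|^2-\lambda(2-\lambda)\|e\|^2. \tag{5}
$$

*Proof.* Let $c,c'$ be the two clipped vectors. Write $u-g=(1+a)c$ and $u-g'=(1+a')c'$ with $a,a'\ge0$. Here $a>0$ only if $\|c\|=\tau$, and $a'>0$ only if $\|c'\|=\tau$. With $p:=ac-a'c'$, we have $h=-(p+e)$.

If $a>0$, then $\langle c,c-c'\rangle=\frac12(\|c\|^2-\|c'\|^2+\|e\|^2)\ge\frac12\|e\|^2$. The symmetric statement holds for $a'$. Since $\|p\|\le(a+a')\tau$,

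$$
\langle p,e\rangle\ge\frac{a+a'}2\|e\|^2\ge\frac{\|p\|\,\|e\|^2}{2\tau}.
$$

In particular $\langle h,e\rangle\le-\|e\|^2$, which gives (5).

If $p\ne0$, taking the inner product with $p/\|p\|$ gives $\|p+e\|\ge\|p\|+\|e\|^2/(2\tau)$. If $p=0$, the same inequality follows from $\|e\|\le2\tau$. This is (4) for $\lambda=1$. Convexity of the norm extends it to $\lambda\in[0,1]$. ∎

**Lemma 2 (Sensitivity).** Run step 3 of Algorithm 1 on two arbitrary sequences $(v^t)$ and $(v'^t)$ from the same initial shift, and put $e^t:=c^t-c'^t$. Then

$$
\sum_t\|e^t\|^2\le4\tau\sum_t\min\{\|v^t-v'^t\|,\ 2\tau\}. \tag{6}
$$

If $v^t=v'^t$ for all $t$ outside a set $J$, then

$$
\sum_{t\notin J}\|e^t\|^2\le4\tau^2\,W(|J|+1). \tag{7}
$$

*Proof.* Let $h^t:=g^t-g'^t=h^{t-1}+\eta e^t$ and $w^t:=v^t-v'^t$. Apply (4) with $\lambda=1$ to the triple $(v^t,\ g^{t-1},\ g'^{t-1}+w^t)$. The triangle inequality gives

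$$
\|h^{t-1}+e^t\|\le\|h^{t-1}\|+2\|w^t\|-\frac{\|e^t\|^2}{2\tau}.
$$

This also holds with $2\tau$ in place of $\|w^t\|$, because $\|e^t\|\le2\tau$. By convexity,

$$
\|h^t\|\le\|h^{t-1}\|+\eta\Big(2\min\{\|w^t\|,2\tau\}-\frac{\|e^t\|^2}{2\tau}\Big).
$$

Summing and using $h^0=0$ proves (6).

For (7), put $z_t:=\|h^t\|/(2\eta\tau)$, so that $|z_t-z_{t-1}|\le1$. For $t\notin J$, inequalities (4) and (5) give $z_t\le z_{t-1}$ and

$$
\frac{\|e^t\|^2}{4\tau^2}\le(z_{t-1}-z_t)\min\Big\{1,\ \frac{\eta(2z_t+1)}{2-\eta}\Big\}.
$$

If $\eta(z_t+1)\le1$, then $(2z_t+1)/(2-\eta)\le z_t+1$. The minimum is therefore always at most $\dot W(z_t+1)$. By convexity of $W$,

$$
\frac{\|e^t\|^2}{4\tau^2}\le W(z_{t-1}+1)-W(z_t+1).
$$

At the $j$-th round of $J$ we have $z_{t-1}\le j-1$. The potential $W(z_t+1)$ then increases by at most $W(j+1)-W(j)$, again by convexity. The potential starts at its minimum, so its total decrease is at most its total increase, which is at most $W(|J|+1)$. ∎

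By (6), changing $k$ inputs costs at most $8k\tau^2$. The constant is attained for $\eta=1$ by the scalar inputs $(\tau,0)$ and $(-\tau,0)$.

**Lemma 3 (Adaptive Gaussian composition).** Let $P,P'$ be laws of $(U,y^1,\dots,y^T)$ with the same marginal for $U$. Given $(U,y^{<t})$, let $y^t$ have law $\mathcal N(a_t,\sigma_\omega^2I)$ under $P$ and $\mathcal N(a'_t,\sigma_\omega^2I)$ under $P'$, where $a_t,a'_t$ are functions of $(U,y^{<t})$. For every $\mu>0$ and every event $A$,

$$
P(A)\le e^\varepsilon P'(A)+\delta_\mu(\varepsilon)+P\Big(\sum_t\|a_t-a'_t\|^2>\mu^2\sigma_\omega^2\Big).
$$

*Proof.* Work under $P$. Let $\mathcal L_t$ be the log-likelihood ratio after $t$ rounds, and let $s_t:=\sum_{j\le t}\|a_j-a_j'\|^2/\sigma_\omega^2$. The sequence $s_t$ is predictable. The increment of $\mathcal L_t$ is conditionally Gaussian with variance $s_t-s_{t-1}$ and mean half of that. Hence $\exp(\lambda\mathcal L_t-\lambda(\lambda+1)s_t/2)$ is a martingale for every real $\lambda$.

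Let $\vartheta$ be the last $t\in\{0,\dots,T\}$ with $s_t\le\mu^2$. It is a stopping time by predictability. Given everything else, draw $Z\sim\mathcal N(r/2,r)$ with $r:=\mu^2-s_\vartheta$. Optional stopping shows that $\mathcal L_\vartheta+Z$ has the moment generating function of $\mathcal N(\mu^2/2,\mu^2)$. The conditional mean of $e^{-Z}$ is one, so Jensen's inequality gives

$$
P(A)-e^\varepsilon P'(A)\le\mathbb E(1-e^{\varepsilon-\mathcal L_T})_+\le P(\vartheta<T)+\mathbb E(1-e^{\varepsilon-\mathcal L_\vartheta-Z})_+ .
$$

The last expectation equals $\delta_\mu(\varepsilon)$. ∎

**Lemma 4 (Linear tests).** Let $d=\tau=1$. Suppose that along a sequence there are adjacent datasets, a server, a deterministic unit vector $\theta\in\mathbb R^T$, and numbers $a$ and $N_0>0$ such that the noiseless message sequences satisfy

$$
\langle\theta,c\rangle\le a+o_P(\sqrt{N_0}),\qquad\langle\theta,c'\rangle\ge a+(2-o_P(1))\sqrt{N_0}.
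$$

Then $T_{\rm eff}\ge(1-o(1))N_0$.

*Proof.* Fix $\mu>\mu_0$ and let $\sigma_\omega=2\sqrt{N_0}/\mu$. Consider the event

$$A:=\{\langle\theta,y\rangle>a+\sigma_\omega(\varepsilon/\mu+\mu/2)\}.$$

Since $\langle\theta,\omega\rangle\sim\mathcal N(0,\sigma_\omega^2)$, we get $P'(A)-e^\varepsilon P(A)\ge\delta_\mu(\varepsilon)-o(1)$. This eventually exceeds $\delta$, so $T_{\rm eff}\ge N_0\mu_0^2/\mu^2$ eventually. Let $\mu\downarrow\mu_0$. ∎

## C Proofs of Theorems 1 and 2 (Lower Bounds)

All losses below depend only on the first coordinate, and the noiseless messages do not depend on $\sigma_\omega$. We take $d=1$ and, by scaling, $\tau=1$.

*Proof of Theorem 1.* Let $\ell:=\lceil(\log T)/q\rceil$ and $G:=T/(\beta(1-\beta)^{\ell-1})$. One record has slope $-bG$ in $D$ and slope $bG$ in $D'$. All other records are zero.

If one of the rounds $t-\ell+1,\dots,t$ is a hit, then $v^t\le-T$ and $v'^t\ge T$. Both previous shifts have absolute value at most $T-1$, so $c^t=-1$ and $c'^t=1$. The expected number of other rounds is

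$$
\sum_{t=1}^T(1-q)^{\min\{t,\ell\}}\le\frac1q+1=o(T).
$$

Lemma 4 applies with $\theta=\mathbf 1/\sqrt T$, $a=-\sqrt T$ and $N_0=T$. Together with $T_{\rm eff}\le T$, this gives $T_{\rm eff}\sim T$.

If $\beta\le\min\{q,1/2\}$, then $(1-\beta)^{-(\ell-1)}\le e^{2\beta(\log T)/q}\le T^2$. Hence $G\le T^3/\beta$. ∎

*Proof of Theorem 2.* Put $G:=1+\eta T$. Since $|g^t|\le\eta T$, an input $\pm G$ always produces the message $\pm1$.

For a given $T_1\le T$, write $k:=qT_1$ and $K:=\sum_{t\le T_1}\xi_t$. We always take $T_1=\Omega(T)$, so $k\to\infty$ and $K/k\to1$ in probability.

**Part 1.** First let all records of $D$ have slope $G$. In $D'$, change one slope so that a hit gives the input $-G$. Then $c^t=1$ and $c'^t=1-2\xi_t$. Lemma 4 with $\theta=-\mathbf 1/\sqrt T$ gives $T_{\rm eff}\ge(1-o(1))q^2T$.

Next set $T_1:=\lfloor T/2\rfloor$, $T_2:=\lceil3k+2/\eta\rceil$ and $N_0:=k^2/(4T_2)$. Since $T_2\le6\max\{k,1/\eta\}$, (3) gives

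$$
N_0\ge W(k)/24\ge(1-o(1))\,W(qT)/96 .
$$

It remains to treat the members of the sequence with $N_0>q^2T$. For these, $T_2<T_1/8$.

Let all records of $D$ have slope $A:=1+\eta T_1$. Again change one slope in $D'$ so that a hit gives the input $-G$. Call $A-g^t$ the *gap*. After $T_1$ rounds, the gap is $1$ under $D$ and $1+2\eta K$ under $D'$.

Let $H$ be the number of hits in the next $T_2$ rounds. Its mean is below $k/8$. With high probability, $0.9k\le K\le1.1k$ and $H\le k/4$, and then $T_2\ge2K+2/\eta$.

Under $D$, the gap at the end of this window is $(1-\eta)^{T_2}$. Under $D'$, it would be $(1-\eta)^{T_2-2K}$ if there were no further hits. Each hit changes the final gap by at most $2\eta$, because $z\mapsto z-\eta\operatorname{clip}_1(z)$ is $1$-Lipschitz. The two final gaps thus differ by at most

$$
(1-\eta)^{T_2-2K}\big(1-(1-\eta)^{2K}\big)+2\eta H\le2\eta K\exp(-2)+2\eta H .
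$$

The sum of the messages in the window equals the decrease of the gap divided by $\eta$. Therefore, with high probability,

$$
\sum_{t=T_1+1}^{T_1+T_2}(c'^t-c^t)\ge2K(1-\exp(-2))-2H\ge k .
$$

The sequence $c$ is deterministic, and $k/\sqrt{T_2}=2\sqrt{N_0}$. Apply Lemma 4 with $\theta$ equal to the normalized indicator of the window.

**Parts 2 and 3.** Split $T=T_1+T_2$, and put $A:=\eta(T_1-k)<G$. The server queries $x=G$ for $T_1$ rounds and then $x=A$ for $T_2$ rounds.

Every record of $D$ is $x^2/2$. In $D'$, one record is replaced by a quadratic whose derivative is $A$ at $x=A$ and $-(2b-1)G$ at $x=G$. A hit in the first phase then gives the input $-G$. In the second phase, every mini-batch gives the input $A$.

In the first phase, $c^t=1$ and $c'^t=1-2\xi_t$. The second phase starts with gap $A-g^{T_1}=-\eta k$ under $D$, and with gap $\eta(2K-k)$ under $D'$.

Let $r_1,r_2,\dots$ be the messages produced by a constant input from the initial gap $\eta k$. They satisfy

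$$
k_0=k,\qquad r_j=\dot W(k_{j-1}),\qquad k_j=k_{j-1}-r_j .
$$

Write $r:=(r_1,\dots,r_{T_2})$. The second-phase messages under $D$ are $-r$. Let $r'$ be those under $D'$. The runs producing $r$ and $r'$ start from gaps that differ by $2\eta|K-k|$. Summing (4) and (5) and using (3), we obtain

$$
\|r'-r\|^2\le4\min\{|K-k|,\ \eta(K-k)^2\}=o_P(W(k)).
$$

Let $\tilde\theta:=(-q,\dots,-q,r_1,\dots,r_{T_2})$ and $N_0:=\|\tilde\theta\|^2=qk+\|r\|^2$. Then

$$
\langle\tilde\theta,c'-c\rangle=2N_0+2q(K-k)+\langle r,r'-r\rangle .
$$

If $W(k)=\mathcal O(N_0)$, the right side is $(2+o_P(1))N_0$. Since $c$ is deterministic, Lemma 4 with $\theta=\tilde\theta/\sqrt{N_0}$ then gives $T_{\rm eff}\ge(1-o(1))N_0$. We now bound $N_0$ from below. Each bound also verifies $W(k)=\mathcal O(N_0)$.

For Part 2, convexity gives $W(k_{j-1})-W(k_j)\le r_j^2$. Since $k_j\downarrow0$, we have $\sum_{j\ge1}r_j^2\ge W(k)$. The $r_j$ are non-increasing and sum to $k$, so $\sum_{j>T_2}r_j^2\le k^2/T_2$. Fix $\lambda\in(0,1)$ and take $T_2:=\lceil\lambda T\rceil$. By (3),

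$$
N_0\ge W(k)-\frac{k^2}{T_2}\ge\big((1-\lambda)^2-o(1)\big)W(qT)-\frac{q^2T}{\lambda}.
$$

The hypotheses of Part 2 and (3) imply $q^2T=o(W(qT))$. Hence $\liminf T_{\rm eff}/W(qT)\ge(1-\lambda)^2$. Let $\lambda\downarrow0$.

For Part 3, take $T_1:=\lfloor T/(1+q)\rfloor$, so that $T_2\ge k$. We have $r_j=1$ whenever $j\le k-1/\eta+1$. Therefore

$$
N_0\ge(1+q)k-1/\eta=(1-o(1))\,qT,
$$

where we used $\eta qT\to\infty$. ∎

## D Proofs of Theorem 3 and Proposition 1 (Public Mini-Batches)

*Proof of Theorem 3.* Let $U$ consist of all sampled indices and the server's randomness. Let $J$ be the set of hits. Given $U$ and a transcript, both datasets receive the same queries. Hence $u^t=u'^t$ for $t\notin J$.

If $\beta=1$, then (6) gives $\sum_t\|c^t-c'^t\|^2\le8\tau^2|J|$. If $\beta<1$, then

$$
\|v^t-v'^t\|\le\sum_{j\in J,\ j\le t}2G\beta(1-\beta)^{t-j}.
$$

The function $\min\{\cdot,2\tau\}$ is subadditive on $[0,\infty)$, so (6) gives $\sum_t\|c^t-c'^t\|^2\le8\tau^2|J|\Lambda$. In both cases, apply Lemma 3 and note that $|J|\sim\mathrm{Bin}(T,q)$. For a schedule with $|J|\le k$, the last term in Lemma 3 vanishes.

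Finally, at most $1+\beta^{-1}\log\max\{1,G/\tau\}$ terms in the definition of $\Lambda$ equal one. The remaining terms form a geometric series with sum at most $1/\beta$. ∎

*Proof of Proposition 1.* It suffices to show $\sum_t\|c^t-c'^t\|^2\le8\tau^2|J|$.

For the first client, put $\lambda:=\eta\tau/\beta$ and $a^t:=\operatorname{clip}_\lambda(u^t-v^{t-1})$. Then $v^t=v^{t-1}+\beta a^t$. This is the recursion of Lemma 2 with radius $\lambda$ and step $\beta$, so $\sum_t\|a^t-a'^t\|^2\le8\lambda^2|J|$.

Set $c^0:=0$. By induction, $v^t-g^{t-1}=(1-\eta)c^{t-1}+\beta a^t$ has norm at most $\tau$, and hence equals $c^t$. Thus $c$ is the convolution of $a$ with a kernel of total mass at most $\beta/\eta=\tau/\lambda$. Young's convolution inequality gives the claim.

For the second client, let $d\nu(\lambda):=2\alpha_0(\alpha_0+\lambda)^{-3}d\lambda$ on $(0,\infty)$. Direct integration gives

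$$
\frac z{\alpha_0+\|z\|}=\int\operatorname{clip}_\lambda(z)\,d\nu(\lambda),\qquad\int d\nu=\frac1{\alpha_0},\qquad\int\lambda\,d\nu=1 .
$$

In a round outside $J$, the message difference is $e=\int e_\lambda\,d\nu$, where $e_\lambda$ is the difference in Lemma 1 for radius $\lambda$. Since $\eta\le\alpha_0$, the vector $h+\eta e$ is a convex combination of $h$ and the vectors $h+e_\lambda$. By (4) and Cauchy–Schwarz,

$$
\|h+\eta e\|\le\|h\|-\frac\eta2\int\frac{\|e_\lambda\|^2}{\lambda}\,d\nu\le\|h\|-\frac\eta2\|e\|^2 .
$$

Each hit increases $\|h\|$ by at most $2\eta$, so the rounds outside $J$ contribute at most $4|J|$. The hits themselves contribute at most $4|J|$. ∎

## E Proof of Theorem 4 (Secret Mini-Batches)

Let $N$ denote either $(q\sqrt T+\sqrt{W(qT)})^2$ or, when $\eta\le1/2$, the number $qT$. In both cases $N\ge q^2T$ and $N\to\infty$. For $q=1$ the claim follows from $T_{\rm eff}\le T$, so assume $q<1$.

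Fix $0<\mu<\mu_1<\mu_0$, and set

$$
\sigma_\omega:=\frac{2\tau\sqrt N}{\mu},\qquad s:=\frac{2\tau}{\sigma_\omega}=\frac\mu{\sqrt N}\to0 .
$$

We show that the client is eventually $(\varepsilon,\delta)$-DP. Letting $\mu\uparrow\mu_0$ then proves the theorem. All estimates below are uniform over datasets, servers and dimensions.

**Step 1: Drawing the message before the sample.** Draw $S^{t,0}$ uniformly among the mini-batches that avoid the differing index. Draw $S^{t,1}$ uniformly among those that contain it. With independent $\xi_t\sim\mathrm{Bernoulli}(q)$, the set $S^{t,\xi_t}$ has the required law.

It suffices to prove privacy conditionally on all $S^{t,0},S^{t,1}$ and on the server's randomness. The candidate inputs $u^{t,0},u^{t,1},u'^{t,0},u'^{t,1}$ are then functions of $y^{<t}$, and $u^{t,0}=u'^{t,0}$.

For $j\in\{0,1\}$, put $c^{t,j}:=\operatorname{clip}_\tau(u^{t,j}-g^{t-1})$. Let $\varphi$ be the density of $\mathcal N(0,\sigma_\omega^2I)$, and let $U_1,\dots,U_T$ be independent uniform variables on $[0,1]$. In round $t$, first draw $y^t$ from the mixture density

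$$(1-q)\varphi(\cdot-c^{t,0})+q\varphi(\cdot-c^{t,1}).$$

Then set

$$
\pi_t:=\frac{q\varphi(y^t-c^{t,1})}{(1-q)\varphi(y^t-c^{t,0})+q\varphi(y^t-c^{t,1})},\qquad\xi_t:=\mathbf 1\{U_t\le\pi_t\},\qquad g^t:=g^{t-1}+\eta c^{t,\xi_t}.
$$

By Bayes' rule, $(y^t,\xi_t)$ has the same conditional law as in Algorithm 1. Let $P$ be the resulting law of $(U,y)$. Its $y$-marginal is the true transcript law under $D$.

Define $\pi'_t,\xi'_t,g'^t$ and $P'$ in the same way from $D'$. Both primed and unprimed quantities are now functions on the common space of pairs $(U,y)$. They are adapted to the filtration $\mathcal F_t$ generated by $(U_{\le t},y^{\le t})$.

**Step 2: Replacing mixtures by Gaussians.** Let $Q$ be defined like $P$, except that $y^t$ is drawn from $\mathcal N(\bar c^t,\sigma_\omega^2I)$, where $\bar c^t:=(1-q)c^{t,0}+qc^{t,1}$. Define $Q'$ likewise.

Put $r:=\|c^{t,1}-c^{t,0}\|^2/\sigma_\omega^2\le s^2$, and let $\xi,\tilde\xi$ be independent $\mathrm{Bernoulli}(q)$ variables. For $s\le1$, the $\chi^2$-divergence of the mixture from this Gaussian is

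$$
\mathbb E\exp\big(r(\xi-q)(\tilde\xi-q)\big)-1\le q^2s^4 .
$$

Here we used $\exp(x)\le1+x+x^2$ for $|x|\le1$. The chain rule gives $\mathrm{KL}(P\|Q)\le Tq^2s^4\le\mu^2s^2$. By Pinsker's inequality, $P$ and $Q$ are $o(1)$-close in total variation. The same holds for $P'$ and $Q'$.

Write $e^{t,j}:=c^{t,j}-c'^{t,j}$ and

$$
\mathcal E:=\sum_t\|\bar c^t-\bar c'^t\|^2=\sum_t\|(1-q)e^{t,0}+qe^{t,1}\|^2 .
$$

We will prove that

$$
\mathcal E\le(1+o(1))\,4\tau^2N\quad\text{with high probability under }Q. \tag{8}
$$

Since $4\tau^2N=\mu^2\sigma_\omega^2$, Lemma 3 applied to $Q,Q'$ then gives $P(A)\le e^\varepsilon P'(A)+\delta_{\mu_1}(\varepsilon)+o(1)$ for all $A$. This suffices because $\delta_{\mu_1}(\varepsilon)<\delta$.

From now on we work under $Q$ and write $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

**Step 3: Both posteriors are close to $q$.** Write $\pi_t=q\exp(Z)/(1-q+q\exp(Z))$, where

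$$
Z:=\Big\langle c^{t,1}-c^{t,0},\ y^t-\tfrac12(c^{t,0}+c^{t,1})\Big\rangle\Big/\sigma_\omega^2 .
$$

Considering the two signs of $Z$ gives $|\pi_t-q|\le q(1-q)(\exp|Z|-1)$. All candidate messages, and $\bar c^t$, lie in the ball of radius $\tau$. Hence $Z$ is conditionally Gaussian, with mean at most $s^2$ in absolute value and variance at most $s^2$. The same is true of the primed version of $Z$.

Consequently, for some deterministic $\kappa=\mathcal O(s)$,

$$
\mathbb E_t|\pi_t-q|+\mathbb E_t|\pi'_t-q|\le\kappa\,q(1-q). \tag{9}
$$

Let $\xi^*_t:=\mathbf 1\{U_t\le q\}$. The variable $U_t$ is independent of $(\mathcal F_{t-1},y^t)$. Thus the right side of (9) bounds the conditional probability that $\xi_t$ or $\xi'_t$ differs from $\xi^*_t$.

Put $J:=\{t:\xi_t=1\text{ or }\xi'_t=1\}$. It follows that

$$
Q(t\in J\mid\mathcal F_{t-1})\le(1+\kappa)q,\qquad Q(t\notin J\mid\mathcal F_{t-1})\ge(1-\kappa)(1-q). \tag{10}
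$$

**Step 4: Proof of (8) for the first choice of $N$.** By (10), $|J|$ is stochastically dominated by a binomial variable with mean at most $(1+\kappa)qT$. Since $qT\to\infty$, we have $|J|+1\le(1+o(1))qT$ with high probability.

The two shifts receive the same input outside $J$. Define

$$X_t:=\mathbf 1\{t\notin J\}\,\frac{\|e^{t,0}\|^2}{4\tau^2}\in[0,1].$$

By (7) and (3), $\sum_tX_t\le(1+o(1))W(qT)$ with high probability.

Put $Y_t:=\mathbb E_tX_t$. For $\lambda>0$, let $\bar\lambda:=1-\exp(-\lambda)$. Convexity gives $\mathbb E_t\exp(-\lambda X_t)\le\exp(-\bar\lambda Y_t)$, and therefore

$$
\mathbb E\exp\Big(\bar\lambda\sum_tY_t-\lambda\sum_tX_t\Big)\le1 .
$$

By Markov's inequality, the exponent is at most $N^{1/4}$ with high probability. Taking $\lambda=N^{-1/2}$ gives

$$
\sum_tY_t\le(1+o(1))\Big(\sum_tX_t+N^{3/4}\Big)\le W(qT)+o(N).
$$

The vector $e^{t,0}$ is $\mathcal F_{t-1}$-measurable, so (10) gives $4\tau^2Y_t\ge(1-\kappa)(1-q)\|e^{t,0}\|^2$. By the triangle inequality and $\|e^{t,1}\|\le2\tau$,

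$$
\sqrt{\mathcal E}\le(1-q)\Big(\sum_t\|e^{t,0}\|^2\Big)^{1/2}+2\tau q\sqrt T\le2\tau\Big(\sqrt{W(qT)}+q\sqrt T+o(\sqrt N)\Big).
$$

This is (8).

**Step 5: Proof of (8) for $N=qT$ and $\eta\le1/2$.** Fix $t$. Abbreviate $h:=g^{t-1}-g'^{t-1}$ and $e_j:=e^{t,j}$, and define

$$
d_j:=\frac\tau\eta\big(\|h+\eta e_j\|-\|h\|\big),\qquad j\in\{0,1\}.
$$

By (4), $\|e_0\|^2+2d_0\le0$.

Choose a unit vector $w$ with $\langle w,h+\eta e_1\rangle=\|h+\eta e_1\|$. For every vector $a$, we have $\langle a,e_1\rangle\le2\tau\|a\|\le\tau^2+\|a\|^2$. Hence

$$
\begin{aligned}
\langle e_0,e_1\rangle+d_1&=\langle e_0+\tau w,e_1\rangle+\frac\tau\eta\big(\langle w,h\rangle-\|h\|\big)\\
&\le2\tau^2+\|e_0\|^2+\frac\tau\eta\big(\langle w,h+2\eta e_0\rangle-\|h\|\big)\ \le\ 2\tau^2 .
\end{aligned}
$$

The last step is (4) with $\lambda=2\eta\le1$. Expanding the square now gives

$$
\begin{aligned}
&\|(1-q)e_0+qe_1\|^2+2(1-q)\big((1-q)d_0+qd_1\big)\\
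&\quad=(1-q)^2\big(\|e_0\|^2+2d_0\big)+2q(1-q)\big(\langle e_0,e_1\rangle+d_1\big)+q^2\|e_1\|^2\ \le\ 4q\tau^2 .
\end{aligned} \tag{11}
$$

Let $\Psi_t:=2(1-q)\tau\|g^t-g'^t\|/\eta$ and $I_t:=\Psi_t-\Psi_{t-1}$. We always have $|I_t|\le4\tau^2$. When $\xi_t=\xi'_t=\xi^*_t$, the increment is $I_t=2(1-q)d_{\xi^*_t}$. By (9) and (11),

$$
\|\bar c^t-\bar c'^t\|^2+\mathbb E_tI_t\le4q\tau^2(1+2\kappa).
$$

Summing over $t$ and using $\Psi_T\ge0=\Psi_0$, we obtain

$$
\mathcal E\le4qT\tau^2(1+2\kappa)+\sum_t(I_t-\mathbb E_tI_t).
$$

For $t\notin J$, the increment $I_t$ equals the $\mathcal F_{t-1}$-measurable value $2(1-q)d_0$. By (10), its conditional variance is therefore at most $64\tau^4(1+\kappa)q$. The last sum is thus a martingale with variance $\mathcal O(\tau^4qT)$. Since $qT\to\infty$, Chebyshev's inequality proves (8). ∎

## F Proof of Theorem 5 (Convergence and Privacy of Clip-Anchor)

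We use the following inequality of Juditsky and Nemirovski (2008), in the form quoted by Islamov et al. (2025). Let $X_j$ be martingale differences in $\mathbb R^d$ with $\mathbb E[\exp(\|X_j\|^2/s_j^2)\mid\text{past}]\le e$ for deterministic $s_j$. Then, for $\lambda\ge0$,

$$
\Pr\Big(\Big\|\sum_jX_j\Big\|\ge(\sqrt2+2\lambda)\Big(\sum_js_j^2\Big)^{1/2}\Big)\le\exp(-\lambda^2/3). \tag{12}
$$

**Convergence.** For an integer $1\le M\le\sqrt{T/2}$ to be chosen below, set

$$
R:=\Big\lfloor\frac T{2M^2}\Big\rfloor,\qquad\gamma:=\frac1M\sqrt{\frac\Delta L},\qquad\tau:=\sqrt{L\Delta}+B+2\sigma\sqrt{\log\frac{4enT}\alpha}.
$$

The method uses at most $2M^2R\le T$ rounds, and $R\ge T/(4M^2)$.

Consider the run with the same randomness and no clipping. It evaluates at most $2nT$ mini-batch gradients. By Assumption 2, Markov's inequality and a union bound, all their errors are at most $\sigma\sqrt{\log(4enT/\alpha)}$ with probability at least $1-\alpha/2$.

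Moreover, $\|\nabla f_i(x^0)\|\le B$ and $L\|x^k-x^{p(k)}\|\le LM\gamma=\sqrt{L\Delta}$. On this event, every vector to be clipped has norm at most $\tau$, so the two runs coincide. It therefore suffices to analyze the unclipped run.

In that run, the error of one message is conditionally centered. By the triangle inequality for the Orlicz norm, it satisfies the moment condition of (12) with parameter $s:=2\sigma+2\sqrt d\,\sigma_\omega$.

The error $\hat g^k-\nabla f(x^k)$ is the sum of the averaged message errors along the chain $k,p(k),p(p(k)),\dots,0$. This chain contains at most $M$ multiples of $M$ and at most one other index. Its squared parameters thus sum to at most

$$
M\cdot\frac{s^2}{nMR}+\frac{s^2}{nR}=\frac{2s^2}{nR}.
$$

Apply (12) and take a union bound over $k$. With probability at least $1-\alpha/2$,

$$
E:=\max_k\|\hat g^k-\nabla f(x^k)\|=\mathcal O(M\zeta),\qquad\zeta^2:=\frac{(\sigma^2+d\sigma_\omega^2)\log(2T/\alpha)}{nT}.
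$$

Smoothness gives $f(x^{k+1})\le f(x^k)-\gamma\|\hat g^k\|+\gamma E+L\gamma^2/2$. Summing over the $M^2$ steps yields

$$
\|\nabla f(\hat x)\|\le\min_k\|\hat g^k\|+E\le\frac{3\sqrt{L\Delta}}{2M}+2E .
$$

If $\zeta^2\le L\Delta$, take $M:=\lfloor\min\{\sqrt{T/2},\ (L\Delta/\zeta^2)^{1/4}\}\rfloor$. Then $\|\nabla f(\hat x)\|^2=\mathcal O(L\Delta/T+\zeta\sqrt{L\Delta})$.

Otherwise take $M:=1$. Then $\hat x=x^0$, and $\|\nabla f(x^0)\|^2\le2L\Delta\le2\zeta\sqrt{L\Delta}$. This proves the first bound.

**Privacy.** Given the transcript, each message is a Gaussian mechanism of sensitivity $2\tau$ applied to a fresh mini-batch. This holds for every dataset. Put

$$
\varepsilon_0:=\frac{\varepsilon}{8q\sqrt{T\log(2/\delta)}}<1,\qquad\delta_0:=\frac\delta{2T},\qquad\sigma_\omega:=\frac{4\tau\sqrt{\log(2/\delta_0)}}{\varepsilon_0}.
$$

With this noise, the Gaussian mechanism is $(\varepsilon_0,\delta_0)$-DP (Dwork and Roth, 2014, Theorem 3.22). Sampling $b$ of $m$ records makes it $(\log(1+q(e^{\varepsilon_0}-1)),\,q\delta_0)$-DP under replacement (Balle et al., 2018). In particular, it is $(\varepsilon_1,\delta_0)$-DP with $\varepsilon_1:=2q\varepsilon_0$.

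By advanced composition (Dwork and Roth, 2014, Theorem 3.20), $T$ such rounds are $(\varepsilon',\,T\delta_0+\delta/2)$-DP, where

$$
\varepsilon'=\varepsilon_1\sqrt{2T\log(2/\delta)}+T\varepsilon_1(e^{\varepsilon_1}-1)\le\frac{\sqrt2}4\,\varepsilon+\frac{\varepsilon^2}{8\log2}\le\varepsilon .
$$

The client is therefore $(\varepsilon,\delta)$-DP. Substituting this $\sigma_\omega$ into the first bound gives the second. ∎
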